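\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed,hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\mb}{\overline{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diver}{div}

\title{A short proof of a corrected existence theorem for Mean Field Games of Controls with Dirichlet boundary conditions}
\author{Claude}
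\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bongini and Salvarani stated that a mean field game of controls with absorbing boundary and compact control set has a solution of class $C^{2+\beta,1+\beta/2}$ up to the boundary. We show that the assumptions in the arXiv version of their paper do not imply this. We then prove the same conclusion, for every non-integer $\beta>0$ and for continuous drift and running cost, under additional regularity and compatibility conditions. These include a regularizing exit cost whose boundary values do not depend on the population.

The proof applies the Schauder--Tychonoff theorem to the pair formed by the drift and the running cost. It uses only linear estimates, and needs no monotonicity, smallness or estimate on curves of measures. For $\beta<1$ the same argument gives a generalized solution without the additional conditions, provided that the consistency relation for the state-control law has at most one solution.
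\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context and literature review.}
Mean field games \cite{HMC,LL} describe equilibria of large populations of small players. In a game \emph{of controls}, each player reacts to the joint law of the states and the actions of the others \cite{GPV,CL,Ko}. At every time this law must solve a consistency relation, which is also studied for its own sake \cite{LLLM}. Dirichlet conditions appear when players leave the game at the boundary of a domain; see \cite{CF} for a probabilistic treatment with interaction through the states.

Bongini and Salvarani \cite{BS} combined the two features, with a compact control set. Their argument solves the consistency relation at each time, and then again in a space of H\"older curves of measures with a specially tuned metric. It continues with stability lemmas and an a priori bound for the nonlinear system, and ends with the Leray--Schauder theorem. The closest later work known to us is by Graber and Rosengartner \cite{GR}, who use Bernstein estimates and again the Leray--Schauder theorem. They treat coercive Hamiltonians, with zero boundary cost and a weak solution of the Fokker--Planck equation. Neither setting contains the other.

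Our proof borrows three ideas. Osborne and Smears \cite{OS} find a fixed point in a weak$^*$ compact ball of drifts, for stationary games without interaction through the controls. Freezing the policy, so that both equations become linear, is the policy iteration of Cacace, Camilli and Goffi \cite{CCG}. Finally, it is known that boundedness of a superposition operator on a H\"older space forces continuity of its generator \cite[Chapter 7]{AZ}, \cite{MW}. We use a version of this fact for operators that are local in time only.

\paragraph{Aim of the paper and main contributions.}
The system under study is
\begin{equation}\label{eq:mfg}
\left\{\begin{aligned}
&\partial_t u+\sigma\Delta u-H(t,x,Du;\mu_t)=0 &&\text{in }(0,T)\times\Omega,\\
&\partial_t m-\sigma\Delta m-\diver\big(D_pH(t,x,Du;\mu_t)\,m\big)=0 &&\text{in }(0,T)\times\Omega,\\
&\mu_t=(\Id,\alpha^*(t,\cdot,Du_t;\mu_t))_\sharp m_t &&\text{for }t\in(0,T),\\
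&m_0=\mb,\quad u_T=\psi(\cdot,m_T) &&\text{in }\Ob,\\
&m_t=0,\quad u_t=\psi(\cdot,m_t) &&\text{on }\partial\Omega,\ t\in(0,T].
\end{aligned}\right.
\end{equation}
A subscript $t$ always denotes the value at time $t$. The Hamiltonian is
\begin{equation}\label{eq:H}
H(t,x,p;\nu)=\max_{\alpha\in A}\{-p\cdot b(t,x,\alpha;\nu)-\cL(t,x,\alpha;\nu)\},
\end{equation}
and $\alpha^*(t,x,p;\nu)$ is the maximizer.

Theorem 2.5 of \cite{BS} asserts that, under the Assumptions (A) recalled below, \eqref{eq:mfg} has a solution of class $C^{2+\beta,1+\beta/2}$ on the closed cylinder. (We refer throughout to the arXiv version, and have not compared it with the journal version.) \emph{That statement is false as written}, so we prove a corrected one. In all our results $b$ and $\cL$ are continuous and $\beta$ is not an integer.
\begin{itemize}
\item Proposition \ref{prop:false} gives counterexamples. They come from the exit cost, the drift and the initial density.
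\item Theorem \ref{th:main} obtains the full conclusion of \cite{BS} after adding regularity and compatibility conditions, called Assumptions (B). It dispenses with the monotonicity and smallness conditions in (A).
\item Theorem \ref{th:rough} gives a generalized solution without (B), when $\beta<1$ and the consistency relation has at most one solution. Here the boundary cost may depend on the population.
\end{itemize}

\paragraph{Derivation of the fixed-point map.}
At an equilibrium, let $B(t,x)$ and $f(t,x)$ be the drift and the running cost under the optimal feedback. Then $m$ and $u$ solve
\begin{align}
\partial_t m-\sigma\Delta m+\diver(Bm)&=0,\label{eq:fp}\\
\partial_t u+\sigma\Delta u+B\cdot Du+f&=0.\label{eq:lin}
\end{align}
We take $(B,f)$ as the unknown. We solve these two linear equations and return the values of $(b,\cL)$ under the feedback that is optimal for $(Du,m)$. As $b$ and $\cL$ are bounded, this map preserves a ball of $L^\infty$, and such a ball is weakly compact in $L^2$. No homotopy or nonlinear a priori bound is therefore needed. What remains is continuity, which follows from Lemmas \ref{lem:auto} and \ref{lem:fp}. Higher regularity is proved afterwards, for the fixed point alone.

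\paragraph{Structure of the paper.}
Section \ref{sec:ass} collects the linear theory, the assumptions and the statements. Section \ref{sec:ex} proves the two theorems, and Section \ref{sec:app} gives a model for each. The counterexamples are in the Appendix. No result of \cite{BS} is used.

\section{Preliminaries and main assumptions}\label{sec:ass}

Fix $\sigma,T>0$ and a bounded open set $\Omega\subset\R^d$ with smooth boundary. Put
\[
Q_T=(0,T)\times\Omega,\qquad \Sigma=((0,T]\times\partial\Omega)\cup(\{T\}\times\Ob).
\]
For non-integer $s>0$, we write $\cC^s$ for the parabolic H\"older space $C^{s,s/2}(\overline Q_T)$ of \cite{LSU}, with scalar or vector values. A \emph{density} is a continuous function $\rho\ge0$ on $\Ob$ with $\int\rho\le1$. We denote by $X^s$ the set of pairs $(p,m)\in\cC^s$, with values in $\R^d\times\R$, such that every $m_t$ is a density. The set $\cM$ of positive measures on $\Ob\times A$ of mass at most one carries the weak$^*$ topology. It is convex, compact and metrizable when $A$ is compact.

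We use the following classical facts on linear equations. Here $0<\gamma<1$, $q>(d+2)/(1-\gamma)$, and $B,f$ are measurable with $|B|\le M$ and $f$ bounded. Constants depend on $B$ only through $M$.
\begin{enumerate}[label=(P\arabic*)]
\item The Dirichlet heat semigroup $P_t=e^{t\sigma\Delta}$ has a symmetric kernel $G_t(x,y)$, smooth on $\Ob\times\Ob$ for $t>0$. For $2j+k\le2$ and $t\le T$,
\[
|\partial_t^jD_x^kG_t(x,y)|\le Ct^{-(d+2j+k)/2}e^{-c|x-y|^2/t}.
\]
See \cite[Theorem IV.16.3]{LSU}.

\item For $g\in W^{2,1}_q(Q_T)$, equation \eqref{eq:lin} has a unique solution $u\in W^{2,1}_q(Q_T)$ with $u=g$ on $\Sigma$, and
\[
\|u\|_{W^{2,1}_q}+\|u\|_{\cC^\gamma}+\|Du\|_{\cC^\gamma}\le C\big(\|f\|_\infty+\|g\|_{W^{2,1}_q}\big).
\]
See \cite[Theorem IV.9.1 and Lemma II.3.3]{LSU}.

\item Consider a Cauchy--Dirichlet problem for the heat operator with lower order coefficients and source in $\cC^s$, initial datum in $C^{2+s}(\Ob)$ and boundary datum in $\cC^{2+s}$. It has a solution in $\cC^{2+s}$ if the data are \emph{$s$-compatible} \cite[Theorem IV.5.2]{LSU}. This means that the time derivatives of order $0,\dots,\lfloor s/2\rfloor+1$ at the initial time, computed from the equation and the initial datum, agree on $\partial\Omega$ with those of the boundary datum. The same holds with time reversed.

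\item (Needed only for Theorem \ref{th:rough}.) Let $Q=(\tau,T)\times\Omega$, and let $w\in C(\overline Q)\cap W^{2,1}_{q,\mathrm{loc}}(Q)$ solve \eqref{eq:lin} with $f=0$. For every $Q'\Subset Q$,
\[
\|w\|_{L^\infty(Q)}+\|w\|_{W^{2,1}_q(Q')}+\|Dw\|_{L^\infty(Q')}\le C_{Q'}\sup_{\Sigma\cap\overline Q}|w|.
\]
This combines the maximum principle and the interior estimate \cite[Theorems 7.1 and 7.22]{Li}.
\end{enumerate}

For a time $t$, a continuous vector field $p$ on $\Omega$ and a density $\rho$, the \emph{consistency relation} is the following equation for $\mu\in\cM$:
\begin{equation}\label{eq:rel}
\mu=(\Id,\alpha^*(t,\cdot,p(\cdot);\mu))_\sharp\rho.
\end{equation}
The hypotheses of \cite{BS} are phrased in terms of a function $\Gamma_t(p,\rho)$ whose value solves \eqref{eq:rel}. Solutions exist by Lemma \ref{lem:gamma}. If there are several, $\Gamma$ may be any fixed choice for which the assumptions hold. For $(p,m)\in X^s$ we set
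\[
\sH[p,m](t,x)=H(t,x,p_t(x);\Gamma_t(p_t,m_t)),\qquad
\sV[p,m](t,x)=D_pH(t,x,p_t(x);\Gamma_t(p_t,m_t)).
\]
An operator is called \emph{bounded} if it sends bounded sets to bounded sets.

\begin{framed}
\begin{center}\textbf{Assumptions (A)} (from \cite{BS})\end{center}
\begin{enumerate}[label=(A\arabic*)]
\item $A\subset\R^d$ is compact.
\item $\mb\in C^{2+\beta}(\Ob)$ is a density of mass one.
\item $m\mapsto\psi(x,m_t)$ is a bounded operator from $\cC^\beta$ to $\cC^\beta$. (We use it only on curves of densities.)
\item $b(t,x,\alpha(t,x);\nu_t)\in\cC^\beta$ whenever $\alpha\in\cC^\beta$ and $\nu$ is a $C^{\beta/2}$ curve in $\cM$.
\item (i) $\int(\cL(t,\cdot\,;\nu^1)-\cL(t,\cdot\,;\nu^2))\,d(\nu^1-\nu^2)\ge0$ for all $t,\nu^1,\nu^2$.

(ii) $\cL$ has the property required of $b$ in (A4).
\item The maximizer $\alpha^*$ in \eqref{eq:H} is unique. Moreover:

(i) $\alpha^*$ has the property in (A4), with $p$ in place of $\alpha$.

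(ii) For some continuous $\xi:\Ob\times A\to\R^d$,
\[
\int_\Omega|\alpha^*(t,x,p^1;\nu^1)-\alpha^*(t,x,p^2;\nu^2)|\,dx\le L\Big(|p^1-p^2|+\Big|\int\xi\,d(\nu^1-\nu^2)\Big|\Big),
\]
where $3(\delta+1)(1+2\delta)\|\xi\|_\infty L<1$ and $\delta=\max\{|z|:z\in\Ob\times A\}$.
\item $\sH$ and $\sV$ are bounded operators from $X^\beta$ to $\cC^\beta$.
\end{enumerate}
\end{framed}

We make two \emph{standing assumptions} that are not listed in \cite{BS} but are implicit in its arguments. First, $\beta>0$ is not an integer, as Schauder theory requires. Second, $b$ and $\cL$ are continuous on $[0,T]\times\Ob\times A\times\cM$. From now on $M$ is a common bound for $|b|$ and $|\cL|$. By compactness and uniqueness, $\alpha^*$ is continuous, and the envelope theorem gives
\begin{equation}\label{eq:env}
b(t,x,\alpha^*;\nu)=-D_pH,\qquad \cL(t,x,\alpha^*;\nu)=p\cdot D_pH-H.
\end{equation}

\begin{definition}
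A \emph{$\beta$-classical solution} of \eqref{eq:mfg} is a pair $u,m\in\cC^{2+\beta}$ which, together with some family $(\mu_t)$ in $\cM$, satisfies \eqref{eq:mfg} pointwise.
\end{definition}

\begin{proposition}\label{prop:false}
For every non-integer $\beta>0$ there are data that satisfy (A) and the standing assumptions, and for which \eqref{eq:mfg} has no $\beta$-classical solution.
\end{proposition}

The Appendix gives four such examples. The following conditions exclude them.

\begin{framed}
\begin{center}\textbf{Assumptions (B)}\end{center}
Let $\gamma=\beta-\lfloor\beta\rfloor$. The following hold for each $s\in\{\gamma,\gamma+1,\dots,\beta\}$.
\begin{enumerate}[label=(B\arabic*)]
\item $\rho\mapsto\psi(\cdot,\rho)$ is a bounded operator from the densities in $C^s(\Ob)$ to $C^{2+s}(\Ob)$. The restriction of $\psi(\cdot,\rho)$ to $\partial\Omega$ does not depend on $\rho$.
\item If $(p,m)\in X^s$ and $p\in\cC^{1+s}$, then $D_x\sV[p,m]\in\cC^s$.
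\item $\mb=0$ on $\partial\Omega$. If $(p,m)\in X^s$, $m_0=\mb$ and $p_T=D\psi(\cdot,m_T)$, then the data of
\begin{equation}\label{eq:linv}
\partial_tv+\sigma\Delta v=\sH[p,m],\qquad v=\psi(x,m_t)\ \text{on }\Sigma
\end{equation}
are $s$-compatible. If also $p\in\cC^{1+s}$, so are the data of
\begin{equation}\label{eq:linw}
\partial_tw-\sigma\Delta w-\diver(\sV[p,m]\,w)=0,\qquad w_0=\mb,\quad w=0\ \text{on }\partial\Omega.
\end{equation}
\item (A3) and (A7) hold with $s$ in place of $\beta$. (This adds nothing if $\beta<1$.)
\end{enumerate}
\end{framed}

\begin{remark}
For $s=\beta$, conditions (B1)--(B3) supply the hypotheses of (P3) for \eqref{eq:linv} and \eqref{eq:linw}. The proof in \cite{BS} applies (P3) to these same two problems without those hypotheses; see also Remark \ref{rem:forced}. When $\beta<2$ and (B1) holds, (B3) asks that on $\partial\Omega$
\[
\mb=0,\qquad \sigma\Delta\mb+\sV[p,m](0,\cdot)\cdot D\mb=0,\qquad \sigma\Delta\psi(\cdot,m_T)=\sH[p,m](T,\cdot).
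\]
The exponents $s<\beta$ serve to raise the regularity one derivative at a time. We do not claim that (B) is the weakest possible correction.
\end{remark}

\begin{theorem}[Classical Nash equilibria]\label{th:main}
Under the standing assumptions, (A) and (B), system \eqref{eq:mfg} has a $\beta$-classical solution. Conditions (A4), (A5), (A6)(i) and (A6)(ii) may be omitted.
\end{theorem}

By a \emph{weak solution} of \eqref{eq:fp} we mean a distributional solution in $L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$.

\begin{theorem}[Generalized solutions]\label{th:rough}
Suppose that the standing assumptions, (A1) and (A2) hold, that the maximizer in \eqref{eq:H} is unique, and that (A3) holds with some exponent $\gamma\in(0,1)$ in place of $\beta$. Suppose also that \eqref{eq:rel} has at most one solution for each $(t,p,\rho)$. Then there are $q>d+2$ and
\[
u\in C((0,T]\times\Ob)\cap W^{2,1}_{q,\mathrm{loc}}(Q_T),\qquad m\in C((0,T]\times\Ob),\qquad \mu\in C((0,T);\cM)
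\]
that solve \eqref{eq:mfg} in the following sense. The first equation holds almost everywhere, $m$ is a weak solution of the second with $m_0=\mb$, and the remaining conditions hold pointwise.
\end{theorem}

For $\beta<1$, the only hypothesis of Theorem \ref{th:rough} beyond (A) and the standing assumptions is uniqueness in \eqref{eq:rel}. It follows from (A5)(i) if $b=b_1(t,x;\nu)+b_2(t,x,\alpha)$, by Lemma \ref{lem:gamma}. It can fail for general $b$, by Remark \ref{rem:nonunique}.

\section{Existence of Nash equilibria}\label{sec:ex}

\subsection{Existence of $\Gamma$ and stability of the coefficients}

The first lemma follows Cardaliaguet and Lehalle \cite{CL}, as do \cite[Lemmas 3.2 and 3.3]{BS}. For Theorem \ref{th:main} it serves only to show that a function $\Gamma$ exists.

\begin{lemma}\label{lem:gamma}
Let $A$ be compact and let the maximizer in \eqref{eq:H} be unique.
\begin{enumerate}[label=(\alph*)]
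\item Equation \eqref{eq:rel} has a solution.
\item Suppose that the solution is always unique. If $t_n\to t$, $p_n\to p$ pointwise in $\Omega$ and $\rho_n\to\rho$ uniformly, then $\Gamma_{t_n}(p_n,\rho_n)\to\Gamma_t(p,\rho)$.
\item The solution is unique if (A5)(i) holds and $b=b_1(t,x;\nu)+b_2(t,x,\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By dominated convergence, the right-hand side of \eqref{eq:rel} is sequentially continuous in $(t,p,\rho,\mu)$, with $(t,p,\rho)$ converging as in (b). The Schauder--Tychonoff theorem on $\cM$ gives (a). In (b), every limit point of $\Gamma_{t_n}(p_n,\rho_n)$ solves \eqref{eq:rel}, and so equals $\Gamma_t(p,\rho)$.

For (c), let $\mu^1,\mu^2$ be solutions and let $a_i(x)=\alpha^*(t,x,p(x);\mu^i)$. Compare each maximizer with the other and add the two inequalities. The terms in $b$ cancel, and, omitting $(t,x)$, we get
\[
\cL(a_1;\mu^1)-\cL(a_1;\mu^2)-\cL(a_2;\mu^1)+\cL(a_2;\mu^2)\le0,
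\]
with strict inequality where $a_1\ne a_2$. By (A5)(i), the integral of the left-hand side against $\rho$ is nonnegative. Hence $a_1=a_2$ $\rho$-almost everywhere, and $\mu^1=\mu^2$.
\end{proof}

The operators in (A3) and (A7) act on each time slice separately. For such operators, boundedness implies the continuity that we need.

\begin{lemma}\label{lem:auto}
Let $0<\gamma<1$, let $E\subset C^\gamma(\Ob;\R^k)$ be bounded and convex, and let $F_t:E\to C(\Ob;\R^l)$ for $t\in[0,T]$. Suppose that $w\mapsto F_t(w_t)(x)$ is a bounded operator from the $E$-valued curves in $\cC^\gamma$ to $\cC^\gamma$. Then there is $C$ such that
\[
\|F_t(y)-F_t(z)\|_\infty\le C\|y-z\|_\infty\qquad\text{for all }y,z\in E,\ t\in[0,T].
\]
\end{lemma}

\begin{proof}
Write $\|y-z\|_\infty=h^{\gamma/2}$. By subdividing the segment from $y$ to $z$, we may assume $0<h\le T/2$. Choose $t'\in[0,T]$ with $|t'-t|=h$, and set
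\[
w_r=y+\min\{|r-t|/h,1\}\,(z-y).
\]
Then $\|w_r-w_{r'}\|_\infty\le h^{\gamma/2}\min\{|r-r'|/h,1\}\le|r-r'|^{\gamma/2}$. So $w$ is bounded in $\cC^\gamma$ independently of $t,y,z$. Applying the hypothesis to $w$ and to the constant curve $z$ gives
\[
\|F_t(y)-F_{t'}(z)\|_\infty\le Ch^{\gamma/2},\qquad \|F_{t'}(z)-F_t(z)\|_\infty\le Ch^{\gamma/2}.
\]
The sum of these inequalities is the claim.
\end{proof}

\subsection{A priori estimates for a bounded drift}

\begin{lemma}\label{lem:fp}
Assume (A2), and let $0<\gamma<1$ and $|B|\le M$. Equation \eqref{eq:fp} has a unique weak solution $m$ with $m_0=\mb$. Every $m_t$ is a density, and $m-P_t\mb$ is bounded in $\cC^\gamma$ independently of $B$. If $|B_n|\le M$ and $B_n\rightharpoonup B$ in $L^2(Q_T)$, the corresponding solutions converge uniformly to $m$.
\end{lemma}

\begin{proof}
\emph{Sign, mass and uniqueness.} Let $w$ be a weak solution with any initial datum, and let $\phi_\eps(r)=\int_0^r\min\{z^+/\eps,1\}\,dz$. Testing with $\phi_\eps'(w)$ gives
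\[
\frac{d}{dt}\int_\Omega\phi_\eps(w)=\frac1\eps\int_{\{0<w<\eps\}}\big(wB\cdot Dw-\sigma|Dw|^2\big)\le\frac{\eps M^2|\Omega|}{4\sigma}.
\]
Letting $\eps\to0$, we get $\int w_t^+\le\int w_0^+$. Apply this to $-m$, to $m$, and to the difference of two solutions.

\emph{Existence and H\"older bound.} For a bounded field $F$ on $\Omega$, put
\[
R_tF(x)=\int_\Omega D_yG_t(x,y)\cdot F(y)\,dy=-P_t\diver F(x).
\]
By (P1), the symmetry of $G$ and the identity $R_t=P_{t-r}R_r$, used at $r=t/2$,
\[
\|R_tF\|_\infty+t^{1/2}\|DR_tF\|_\infty+t\|\partial_tR_tF\|_\infty\le Ct^{-1/2}\|F\|_\infty.
\]
For $t\le t'$ and $\eta=|x-x'|+|t'-t|^{1/2}$, it follows that
\[
|R_tF(x)-R_{t'}F(x')|\le Ct^{-1/2}\min\{1,\eta t^{-1/2}\}\|F\|_\infty\le Ct^{-(1+\gamma)/2}\eta^\gamma\|F\|_\infty.
\]
The last power of $t$ is integrable at $0$, and $\int_t^{t'}(t'-r)^{-1/2}dr\le2\eta$. Hence the linear operator $(IF)_t=\int_0^tR_{t-r}F_r\,dr$ is bounded from $L^\infty(Q_T)$ to $\cC^\gamma$. Consider the equation
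\begin{equation}\label{eq:duh}
m=P_t\mb+I(Bm).
\end{equation}
In the norm $\sup_te^{-\lambda t}\|m_t\|_\infty$, its right-hand side has Lipschitz constant at most $CM\lambda^{-1/2}$. For large $\lambda$, the contraction principle gives a unique bounded solution, with a bound independent of $B$. By Duhamel's formula this is a weak solution of \eqref{eq:fp}. The H\"older bound follows from \eqref{eq:duh}.

\emph{Stability.} By the Arzel\`a--Ascoli theorem applied to $m_n-P_t\mb$, every subsequence of $(m_n)$ has a further subsequence converging uniformly to some $\tilde m$. Along it, $B_nm_n\to B\tilde m$ weakly$^*$ in $L^\infty$. Since $IF(t,x)$ is the integral of $F$ against an $L^1$ kernel, $\tilde m$ solves \eqref{eq:duh}. Thus $\tilde m=m$.
\end{proof}

\subsection{Solvability of system \eqref{eq:mfg}}

Both theorems come from a fixed point in the set
\[
\cK=\{(B,f)\in L^2(Q_T;\R^d\times\R):\ |B|\le M,\ |f|\le M\ \text{a.e.}\}.
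\]
It is convex, and it is compact and metrizable in the weak topology of $L^2$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\gamma=\beta-\lfloor\beta\rfloor$. Given $(B,f)\in\cK$, let $m$ be the solution in Lemma \ref{lem:fp}. Since $\mb=0$ on $\partial\Omega$, (P2) with time reversed gives $P_t\mb\in\cC^\gamma$. So $m$ is bounded in $\cC^\gamma$, uniformly over $\cK$.

By (B1), the time-independent function $g=\psi(\cdot,m_T)$ is uniformly bounded in $C^{2+\gamma}(\Ob)$, and it equals $\psi(x,m_t)$ on $\Sigma$. Let $u$ be the solution of \eqref{eq:lin} with $u=g$ on $\Sigma$. By (P2),
\begin{equation}\label{eq:bound}
u\text{ is bounded in }W^{2,1}_q(Q_T)\text{ and }(Du,m)\text{ is bounded in }X^\gamma,\text{ uniformly over }\cK.
\end{equation}
Define
\begin{equation}\label{eq:T}
\cT(B,f)=\big(-\sV[Du,m],\ Du\cdot\sV[Du,m]-\sH[Du,m]\big).
\end{equation}
The two components are continuous functions by (B4), and by \eqref{eq:env} their values are values of $b$ and $\cL$. Hence $\cT$ maps $\cK$ into itself.

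\medskip\noindent\emph{Claim 1: $\cT$ is continuous.}

\noindent\emph{Proof of Claim 1.} Let $(B_n,f_n)\rightharpoonup(B,f)$ in $\cK$. By Lemma \ref{lem:fp}, $m_n\to m$ uniformly. By (B4), Lemma \ref{lem:auto} applies to $\psi$, so $g_n\to g$ uniformly.

By \eqref{eq:bound}, every subsequence of $(u_n)$ has a further subsequence converging weakly in $W^{2,1}_q$ to some $\tilde u$, with $u_n\to\tilde u$ and $Du_n\to D\tilde u$ uniformly. Along it, $B_n\cdot Du_n\rightharpoonup B\cdot D\tilde u$. Thus $\tilde u$ solves \eqref{eq:lin} with datum $g$, and $\tilde u=u$ by (P2).

Therefore $(Du_n,m_n)\to(Du,m)$ uniformly, within a bounded subset of $X^\gamma$. Lemma \ref{lem:auto}, applied now to $\sH$ and $\sV$, shows that $\cT(B_n,f_n)\to\cT(B,f)$ uniformly.\hfill$\blacksquare$

\medskip
By the Schauder--Tychonoff theorem, $\cT$ has a fixed point $(B,f)$. For this point,
\begin{equation}\label{eq:fixed}
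B=-\sV[Du,m],\qquad B\cdot Du+f=-\sH[Du,m].
\end{equation}
So \eqref{eq:lin} and \eqref{eq:fp} are the first two equations of \eqref{eq:mfg}, with $\mu_t=\Gamma_t(Du_t,m_t)$. The other three lines of \eqref{eq:mfg} hold by construction.

\medskip\noindent\emph{Claim 2: if $s\in\{\gamma,\dots,\beta\}$ and $(Du,m)\in X^s$, then $u,m\in\cC^{2+s}$.}

\noindent\emph{Proof of Claim 2.} Take $p=Du$. By (B4), (B1), (B3) and (P3), problem \eqref{eq:linv} has a solution in $\cC^{2+s}$. It equals $u$, by uniqueness in (P2). Hence $p\in\cC^{1+s}$, and both $\sV[p,m]$ and its divergence lie in $\cC^s$, by (B4) and (B2). After expanding the divergence in \eqref{eq:linw}, (B3) and (P3) give a solution of that problem in $\cC^{2+s}$. It equals $m$, by uniqueness in Lemma \ref{lem:fp}.\hfill$\blacksquare$

\medskip
The hypothesis of Claim 2 holds for $s=\gamma$ by \eqref{eq:bound}, and its conclusion implies $(Du,m)\in X^{s+1}$. After $\lfloor\beta\rfloor+1$ applications we have $u,m\in\cC^{2+\beta}$, and the equations hold pointwise.
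\end{proof}

Without (B), the gradient of $u$ may be unbounded near $\Sigma$. The same map still works, with interior estimates in place of \eqref{eq:bound} and Lemma \ref{lem:gamma}(b) in place of (A7).

\begin{proof}[Proof of Theorem \ref{th:rough}]
Given $(B,f)\in\cK$, take $m$ from Lemma \ref{lem:fp} and put $g(t,x)=\psi(x,m_t)$. Fix $\tau>0$ and let $Q=(\tau,T)\times\Omega$. As $P_t\mb$ is smooth on $\overline Q$, the densities $m_t$ with $t\ge\tau$ are bounded in $C^\gamma(\Ob)$, uniformly over $\cK$. By Lemmas \ref{lem:auto} and \ref{lem:fp}, $g$ belongs to $C(\overline Q)$ and depends continuously on $(B,f)$ in that space.

Choose polynomials $g^k\to g$ in $C(\overline Q)$, and let $u^k$ be the solutions given by (P2) with data $g^k$. By (P4), they converge to the unique solution $u\in C(\overline Q)\cap W^{2,1}_{q,\mathrm{loc}}(Q)$ of \eqref{eq:lin} with $u=g$ on $\Sigma\cap\overline Q$. Since $\tau$ is arbitrary, this defines $u$ on $(0,T]\times\Ob$, with $Du$ continuous in $Q_T$. By Lemma \ref{lem:gamma}(b), $\mu_t=\Gamma_t(Du_t,m_t)$ is continuous on $(0,T)$. Hence formula \eqref{eq:T}, with $\sH$ and $\sV$ given by the same expressions as before, defines a map $\cT:\cK\to\cK$.

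Let $(B_n,f_n)\rightharpoonup(B,f)$, and let $u_n^k$ solve \eqref{eq:lin} with coefficients $(B_n,f_n)$ and datum $g^k$. For $Q'\Subset Q$, (P4) gives
\[
\|Du_n-Du\|_{L^\infty(Q')}\le\|Du_n^k-Du^k\|_\infty+C_{Q'}\big(\|g_n-g^k\|_{C(\overline Q)}+\|g-g^k\|_{C(\overline Q)}\big).
\]
For fixed $k$, the first term on the right tends to zero by the compactness argument of Claim 1. Letting $n\to\infty$ and then $k\to\infty$, we find that $Du_n\to Du$ pointwise in $Q_T$. By Lemma \ref{lem:gamma}(b) and the continuity of $\alpha^*$, $b$ and $\cL$, we get $\cT(B_n,f_n)\to\cT(B,f)$ pointwise, and hence in $L^2$. So $\cT$ has a fixed point, and \eqref{eq:fixed} shows that it yields a solution.
\end{proof}

\section{Modeling applications}\label{sec:app}

\subsection{A model satisfying Assumptions (B)}

Let $A$ be the closed unit ball. Take $\chi\in C_c^\infty(\Omega)$, $K\in C^\infty(\R^d)$, $\kappa\ge0$, and a density $\mb\in C_c^\infty(\Omega)$ of mass one. With $\Theta(\nu)=\int\chi(y)a\,d\nu(y,a)$, set
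\[
b=\chi(x)\alpha,\qquad \cL=1-\sqrt{1-|\alpha|^2}+\kappa\chi(x)\,\alpha\cdot\Theta(\nu),\qquad \psi(\cdot,\rho)=\chi\,(K*\rho).
\]
Let $h(z)=\sqrt{1+|z|^2}-1$. Then $H=h(z)$ and $\alpha^*=-Dh(z)$, evaluated at $z=\chi(x)(p+\kappa\Theta(\nu))$. The vector $\theta_t=\Theta(\Gamma_t(p_t,m_t))$ solves
\[
\theta_t+\int_\Omega\chi\,Dh\big(\chi\,(p_t+\kappa\theta_t)\big)\,m_t\,dx=0.
\]
The left-hand side is smooth in $\theta_t$, and its Jacobian is symmetric and at least the identity. By the implicit function theorem, $\theta$ is bounded in $C^{s/2}([0,T])$ when $(p,m)$ is bounded in $X^s$. This gives (A7) and (B2) for every non-integer exponent. Conditions (A3) and (B1) are immediate. Condition (B3) holds because $\sH$, $\sV$, $\psi$ and $\mb$ vanish near $\partial\Omega$. Theorem \ref{th:main} therefore applies for every non-integer $\beta>0$ and every $\kappa\ge0$.

\subsection{Refinancing dynamics}

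In the debt model of \cite[Section 4.4]{BS}, $\Omega=(-1,1)$ and
\[
b=(1+R(\nu))x+\alpha,\qquad \cL=\ell(t,x)+M_1\alpha\int a\,d\nu(y,a)+\eps\alpha^2.
\]
Let $A$ be a compact interval, let $R$ and $\ell$ be continuous, and let $M_1\ge0$ and $\eps>0$. The maximizer is unique by strict concavity, and Lemma \ref{lem:gamma}(c) applies. If (A2) holds and (A3) holds with an exponent less than one, Theorem \ref{th:rough} gives a generalized solution. No relation between $M_1$, $\eps$ and the size of $A$ is required.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Let $\Omega=(0,\pi)$, $\sigma=1$, $A=[-1,1]$, $\cL=\alpha^2$, and let $b=b(x)\in C^\beta(\Ob)$. Then $\alpha^*=0$, $\Gamma_t(p,\rho)=\rho\otimes\delta_0$ and $H=-p\,b(x)$, so (A1) and (A4)--(A7) hold. Start from the data $b=0$, $\psi=0$, $\mb=\frac12\sin x$. Each of the following changes, made alone, preserves (A) and rules out a $\beta$-classical solution.
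\begin{enumerate}[label=(\alph*)]
\item \emph{A rough exit cost.} Take $\psi(x,\rho)=\psi_0(x)$ with $\psi_0\in C^\beta(\Ob)\setminus C^{2+\beta}(\Ob)$. Then $u_T\notin C^{2+\beta}(\Ob)$.
\item \emph{A boundary cost that depends on the population.} Take $\psi(x,\rho)=\int\rho$. Then $m_t=\frac12e^{-t}\sin x$, so $u(t,0)=e^{-t}$ and $u_T\equiv e^{-T}$. At $(T,0)$ this gives $\partial_tu+\partial_x^2u=-e^{-T}\neq0$.
\item \emph{A rough drift.} Take $b\in C^\beta(\Ob)\setminus C^{1+\beta}(\Ob)$ with compact support in $\Omega$. If $m\in\cC^{2+\beta}$, the equation at $t=0$ gives $(b\mb)'=\mb''-\partial_tm(0,\cdot)\in C^\beta(\Ob)$. As $\mb>0$ in $\Omega$, this forces $b\in C^{1+\beta}(\Ob)$.
\item \emph{An incompatible initial density.} Take $\mb=1/\pi$. Then $m$ cannot be continuous at $(0,0)$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:forced}
The boundary condition in (B1) is restrictive, but the operator in \cite[Section 3.3]{BS} cannot be defined without it. That operator requires a $\cC^{2+\beta}$ solution of \eqref{eq:linv}, with $p=Du$, for all $u,m\in\cC^{2+\beta}$ such that the $m_t$ are densities. At $t=T$ and $x\in\partial\Omega$, the equation then expresses $\partial_t[\psi(x,m_t)]$ in terms of $(u_T,m_T)$ alone. Comparison with the constant curve $m_T$ shows that this derivative is zero. Taking $m$ affine in $t$, we conclude that $\psi(x,\cdot)$ is constant along every segment of $C^{2+\beta}$ densities.
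\end{remark}

\begin{remark}\label{rem:nonunique}
Conditions (A1)--(A6) do not imply uniqueness in \eqref{eq:rel}, although \cite[Lemma 3.2]{BS} derives it from them. Let $\beta<1$, $\Omega=(0,r)$, $A=[-1,1]$, $\cL=\alpha^2/2$ and
\[
b=c(\nu)\,\alpha,\qquad c(\nu)=\max\Big\{1,\ 2\int a\,d\nu(y,a)\Big\}.
\]
Then $\alpha^*$ is the projection of $-p\,c(\nu)$ onto $A$. It is $2$-Lipschitz in $p$ and in $\int a\,d\nu$. So (A4)--(A6) hold with $\xi(y,a)=a$ and $L=2r$, if $r$ is small. For $p\equiv-\frac12$ and $\int\rho=1$, every measure $\rho\otimes\delta_\theta$ with $\frac12\le\theta\le1$ solves \eqref{eq:rel}. This is why Theorem \ref{th:rough} assumes uniqueness. Theorem \ref{th:main} does not need it.
\end{remark}

\end{document}
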